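# Inheriting Calibration without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Song, Wang and Wu (2026) improve a model without labels by projecting it onto the predictions compatible with a calibrated reference. We ask whether the improved model can serve as the reference for its successor. With two outcomes it can: calibration errors accumulate only additively across generations. With three outcomes, each generation can take the square root of the error. An initial error $\varepsilon$ becomes $\Theta(\varepsilon^{2^{-T}})$ after $T$ generations, even if every later model is perfectly calibrated before post-processing. This collapse affects every rule that secures a constant fraction of the optimal worst-case Brier gain $\delta$. We give a damped projection that prevents it and gains $\Omega(\max\{\delta^2,\delta^{3/2}/\sqrt d\})$ with $d$ outcomes. For every $d\ge3$, this order of gain is optimal among rules that amplify calibration error by at most a constant factor.

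## 1 Introduction

Recalibration usually requires labels, and each new model needs it again. Kong et al. (2026) show that a calibrated **reference** model can replace the labels. From the joint distribution of its predictions and those of a **primary** model, they compute a map that lowers the primary's proper loss under every ground truth consistent with the reference. The improvement is strict exactly when the two models are not mutually calibrated.

Their motivation is a future in which labels are scarce. One would then like to calibrate a first model with labels, use it to recalibrate a second, use the second to recalibrate a third, and so on. No reference in this sequence is exactly calibrated, so we need to know how errors propagate. **If every model starts out nearly calibrated, does label-free recalibration keep it so?**

A guarantee on proper loss does not settle this, even for one step.

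**Example 1.1 (Lower loss, higher calibration error).** Two models forecast a binary event.

- The primary reports $0.3$ on $90\%$ of the inputs, where the true rate is $0.3$. It reports $0.6$ on the rest, where the true rate is $0.8$.
- The reference always reports the true base rate, $0.35$.

The primary's average report is $0.33$, so the Brier projection adds $0.02$ to both reports. The loss falls, but the expected calibration error (ECE) of the event probability rises from $0.020$ to $0.036$.

Here the projection spreads a concentrated error over many inputs. With two outcomes, this at most doubles the primary's error and never amplifies the reference's. With three outcomes, the amplification is unbounded and can recur in every generation.

### 1.1 Our Contributions

- **Condition for inheritance.** With two outcomes, the projection's output has ECE at most $\mathrm{ECE}(\text{reference})+2\,\mathrm{ECE}(\text{primary})$, and both coefficients are sharp. The same holds for confidence in a fixed answer, with any number of classes (Theorem 3.1).
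- **Collapse with three outcomes.** For full distributions over $d\ge3$ outcomes, error $\varepsilon$ can grow to a constant in $\log_2\log_2(1/\varepsilon)$ generations. No rule with a constant fraction of the optimal Brier gain avoids this (Theorem 3.2).
- **The price of stability.** A damped projection keeps the error small over any number of generations, and it still improves whenever mutual calibration fails. Its gain has the optimal order in both $\delta$ and $d$ (Theorems 3.3 and 3.4).

The table gives the worst-case rates when the first reference has error $\varepsilon$ and all later models are calibrated.

| Outcomes | ECE after $T$ projections | Best gain of a stable rule |
|---|---|---|
| $d=2$ | at most $\varepsilon$ | $\delta$ |
| fixed $d\ge3$ | $\Theta(\varepsilon^{2^{-T}})$ | $\Theta(\delta^{3/2})$ |
| unrestricted $d$ | $\Theta(1)$ already at $T=1$ | $\Theta(\delta^2)$ |

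### 1.2 Related Work

**Label-free post-processing.** The framework and the projection are due to Kong et al. (2026). A constant reference gives the class-distribution adjustment of Kull and Flach (2015) and Heiser et al. (2019). The closest earlier result is Theorem C.1 of Kong et al., which bounds the effect of reference error $\varepsilon$ on one step by a term of order $\sqrt\varepsilon$. Iterating it gives the upper bound of Theorem 3.2 for the projection. We show that the square root disappears with two outcomes, and that with three it is unavoidable in every generation. Kato (2026) studies label-free lower bounds on calibration error and their continuity in the reports. Our notion of stability concerns the error of the post-processed predictor.

**Feasible beliefs and transportation polytopes.** For two forecasters of one event, feasibility can be tested with bets of a single size (Dawid et al., 1995; Arieli et al., 2021). The rounding step in Theorem 3.1 adapts this idea, and its conclusion is akin to the simultaneous optimality of minimum-norm bases of polymatroids (Fujishige, 1980). With three outcomes, witnesses of mutual calibration are three-way tables with three layers. De Loera and Onn (2006) show that such tables encode arbitrary rational polytopes, using repeated doubling to represent large coefficients. We also use doubling. Our construction must in addition control the probability of every bin and reproduce itself after an arbitrary rule acts on it.

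**Feedback across generations.** Taori and Hashimoto (2023) and Shumailov et al. (2024) study models trained on the output of earlier models. Sumit et al. (2026) measure how recursive self-training affects confidence. In our setting no model is retrained, and there is no sampling error.

## 2 Problem Formulation

**Setup.** The outcome is $Y\in[d]$, with one-hot vector $\mathbf Y=e_Y$. A predictor $Q$ is a finitely supported random vector in the simplex $\Delta_d$, and its level sets are its *bins*. Its Brier loss is $\mathbb E|Q-\mathbf Y|_2^2$, and
$$\mathrm{ECE}(Q)=\mathbb E\,\big|\mathbb E[\mathbf Y\mid Q]-Q\big|_1 .$$
It is *calibrated* if $\mathrm{ECE}(Q)=0$.

We observe the joint law of a reference $Q_0$ and a primary $Q_1$. A *ground truth* is any extension of this law to $(Q_0,Q_1,Y)$. For functions of the primary report, write $\langle u,v\rangle=\mathbb E[u(Q_1)\cdot v(Q_1)]$, $\|u\|_2^2=\langle u,u\rangle$ and $\|u\|_1=\mathbb E|u(Q_1)|_1$.

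The *reference-compatible set* $\mathcal C$ consists of the maps $\eta(q)=\mathbb E[\mathbf Y\mid Q_1=q]$ arising from ground truths that calibrate $Q_0$. Over these ground truths, the worst-case reduction in Brier loss from a simplex-valued map $h$ is
$$\mathrm{Gain}(h)=\min_{\eta\in\mathcal C}\ 2\langle h-\mathrm{id},\eta-\mathrm{id}\rangle-\|h-\mathrm{id}\|_2^2. \tag{1}$$

Kong et al. prove that $\mathcal C$ is nonempty, compact and convex, and that the $\|\cdot\|_2$-projection $h^*$ of $\mathrm{id}$ onto $\mathcal C$ satisfies
$$\mathrm{Gain}(h^*)=\delta:=\|h^*-\mathrm{id}\|_2^2 .$$
Moreover, $\delta=0$ exactly when the predictors are *mutually calibrated*, meaning that some ground truth calibrates both. Taking $\eta=h^*$ in (1) shows that no map gains more than $\delta$. These quantities depend only on the observed law, so they are defined even if $Q_0$ is in fact miscalibrated.

**Problem Statement.** A *rule* assigns a deterministic map $h$ to every observed law. Given predictors $Q_0,\dots,Q_T$ of the same outcome, it produces the *lineage*
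$$H_0=Q_0,\qquad H_t=h_t(Q_t),$$
where $h_t$ is the map assigned to the law of $(H_{t-1},Q_t)$. We want rules with large gain whose lineages stay nearly calibrated.

**Definition 2.1.** A rule is **$\alpha$-efficient** if $\mathrm{Gain}(h)\ge\alpha\delta$ for every observed law. It is **$L$-stable** if, for every observed law and every ground truth,
$$\mathrm{ECE}(h(Q_1))\le L\,\big(\mathrm{ECE}(Q_0)+\mathrm{ECE}(Q_1)\big).$$

The projection is $1$-efficient, and the identity is $1$-stable.

### 2.1 Extension to Confidence Reports

An *event report* $R=(E,c)$ names a nonempty proper subset $E\subset[d]$ and a probability $c$. We set $\mathrm{ECE}(R)=\mathbb E\,|\Pr(Y\in E\mid R)-c|$. Singleton sets $E$ give (answer, confidence) reports. Taking $d=2$ and $E=\{1\}$ gives binary predictors, with all calibration errors halved.

For finitely supported event reports $R_0$ and $R_1=(E_1,c_1)$, let $\mathcal C$ consist of the maps $r\mapsto\Pr(Y\in E_1\mid R_1=r)$ arising from ground truths that calibrate $R_0$. Let $D_\varphi$ be the Bregman divergence of a continuous, strictly convex function $\varphi$ on $[0,1]$. The projection $h^*$ minimizes $\mathbb E\,D_\varphi(\eta(R_1),c_1)$ over $\eta\in\mathcal C$, and its output is $R_1^*=(E_1,h^*(R_1))$. We assume that $\varphi$ has a finite derivative at all values of $c_1$ and $h^*$. This always holds for Brier loss, and it holds for log loss when those values lie in $(0,1)$.

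## 3 Solution and Theoretical Guarantees

We first determine when efficiency and stability are compatible, and then give a stable rule for the remaining cases. Proofs are in the appendices.

### 3.1 The Condition for Inheritance: Two Outcomes versus Three

The distance from the identity to $\mathcal C$ in $\|\cdot\|_1$ is at most the sum of the two calibration errors (Lemma A.1). For event reports, the projection moves by exactly this distance, whatever the loss.

**Theorem 3.1 (Additive accumulation).** *For event reports, the projection minimizes $\mathbb E|\eta(R_1)-c_1|$ over $\eta\in\mathcal C$. Under every ground truth,*
$$\mathrm{ECE}(R_1^*)\le \mathrm{ECE}(R_0)+2\,\mathrm{ECE}(R_1).$$
*Neither coefficient can be lowered, even for Brier loss and $d=2$. In particular, a lineage of binary projections satisfies*
$$\mathrm{ECE}(H_T)\le\mathrm{ECE}(Q_0)+2\sum_{t=1}^T\mathrm{ECE}(Q_t).$$

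With three outcomes, the identity
$$(e_1-e_2)+(e_1-e_3)+(e_3-e_2)=2(e_1-e_2)$$
allows a few overlapping bins to double a discrepancy as they pass it on. We call a chain of $K$ such doublings a *lever*. It offers two ways to resolve a discrepancy of size $\varepsilon$. One changes a bin of mass about $\varepsilon$, at squared distance about $\varepsilon$. The other shifts bins of constant mass by about $2^K\varepsilon$, at squared distance about $4^K\varepsilon^2$. When $2^K$ is a small multiple of $\varepsilon^{-1/2}$, every efficient rule must move the large bins by order $\sqrt\varepsilon$. We arrange for this movement to be the input of the next lever.

**Theorem 3.2 (Collapse).** *For each $\alpha\in(0,1]$ there is $c>0$ with the following property. For every $d\ge3$, every $\alpha$-efficient rule, every $\varepsilon\in(0,1]$ and every $T\ge1$, there are $Y,Q_0,\dots,Q_T$ such that:*

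1. *$\mathrm{ECE}(Q_0)\le\varepsilon$, and $Q_1,\dots,Q_T$ are calibrated;*
2. *the Brier losses of $Q_0,\dots,Q_T$ are strictly decreasing;*
3. *$\mathrm{ECE}(H_T)\ge c\,\varepsilon^{2^{-T}}$, and the Brier loss of $H_T$ exceeds that of $Q_T$ by at least $c\,\varepsilon^{2^{1-T}}$.*

*Conversely, under condition 1, every rule with nonnegative gain has $\mathrm{ECE}(H_T)\le4d\,\varepsilon^{2^{-T}}$.*

In the construction, the only error of $Q_0$ is that it rounds one nearly certain report up to certainty. For $d=3$, the final error is overconfidence on a set of constant probability, and the lower bound also holds for the usual ten-bin confidence ECE.

### 3.2 Algorithm: Damped Projection

The algorithm has one parameter $\theta>0$ and uses only the observed law.

**Step 1: Measure the contradiction.** Compute the Brier projection $h^*$, and solve the linear program
$$D=\min_{\eta\in\mathcal C}\|\eta-\mathrm{id}\|_1 .$$

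**Step 2: Move by at most $\theta D$.** If $\delta=0$, return the identity. Otherwise return
$$h_\theta=\mathrm{id}+s\,(h^*-\mathrm{id}),\qquad s=\min\Big\{1,\frac{\theta D}{\|h^*-\mathrm{id}\|_1}\Big\}.$$

By Theorem 3.1, this is the original projection when $d=2$ and $\theta=1$.

### 3.3 Theoretical Guarantees

Write $\Psi_d(\delta)=\max\{\delta^2,\ \delta^{3/2}/\sqrt d\}$.

**Theorem 3.3 (Stable improvement).** *The damped projection has $\mathrm{Gain}(h_\theta)\ge\min\{\delta,\ \theta\Psi_d(\delta)/2\}$. Under every ground truth,*
$$\mathrm{ECE}(h_\theta(Q_1))\le\theta\,\mathrm{ECE}(Q_0)+(1+\theta)\,\mathrm{ECE}(Q_1).$$
*For $\theta<1$, every lineage therefore satisfies*
$$\mathrm{ECE}(H_T)\le\theta^T\,\mathrm{ECE}(Q_0)+\frac{1+\theta}{1-\theta}\max_{1\le t\le T}\mathrm{ECE}(Q_t).$$

No stable rule can guarantee a gain of larger order.

**Theorem 3.4 (Optimality).** *There are absolute constants $c_1,c_2>0$ such that, for every $d\ge3$ and $\varepsilon\in(0,c_1]$, some observed law has $c_1\varepsilon\le\delta\le2\varepsilon$ and the following property. It admits two ground truths, for which $(\mathrm{ECE}(Q_0),\mathrm{ECE}(Q_1))$ equals $(2\varepsilon,0)$ and $(0,2\varepsilon)$ respectively. Under either one, every map $h$ satisfies*
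$$\mathrm{Gain}(h)\le c_2\max\{\varepsilon,\sqrt{\varepsilon/d}\}\,\big(\mathrm{ECE}(h(Q_1))+2\varepsilon\big). \tag{2}$$
*In particular, every $L$-stable rule gains $O((L+1)\Psi_d(\delta))$ on this law.*

Apply (2) to $h^*$ under the second ground truth. Even with a *perfectly calibrated* reference, one projection can raise the primary's ECE from $2\varepsilon$ to $\Omega(\min\{1,\sqrt{d\varepsilon}\})$ as $\varepsilon\to0$.

## 4 Discussion

**Limitations.** The lower bounds concern Brier loss and deterministic maps. They are worst-case constructions with small, unoptimized constants, and the lineage in Theorem 3.2 depends on the rule. They show which guarantees are impossible, but not how often levers occur between trained models. Theorem 3.1 keeps the primary's answer fixed. It covers the confidence-loss algorithm of Kong et al. when the reference's confidences and the projected confidences exceed $1/2$ (Remark A.2). We do not settle the case of lower confidences.

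**Future Work.** The ratio $\|h^*-\mathrm{id}\|_1/D$ bounds the amplification on a given pair of models and needs no labels, so it can be measured on real model families. It also remains to determine the rate of collapse and the price of stability under log loss.

## A Proofs of the Upper Bounds

### A.1 Preliminaries

**Lemma A.1.** *For every ground truth and every map $h$:*

- *(a) $\mathrm{ECE}(h(Q_1))\le\mathrm{ECE}(Q_1)+\|h-\mathrm{id}\|_1$;*
- *(b) $\delta\le D\le\mathrm{ECE}(Q_0)+\mathrm{ECE}(Q_1)$;*
- *(c) if $\mathrm{Gain}(h)\ge0$, then $\|h-\mathrm{id}\|_2^2\le4\delta$.*

*Proof.* Let $\bar\eta(Q_1)=\mathbb E[\mathbf Y\mid Q_1]$. Jensen's inequality gives $\mathrm{ECE}(h(Q_1))\le\|\bar\eta-h\|_1$, and (a) follows from the triangle inequality.

The first inequality in (b) holds because $|q-q'|_2^2\le|q-q'|_1$ on the simplex. For the second we use the coupling from Appendix C of Kong et al. A maximal coupling within each reference bin gives an outcome $Y'$ with $\mathbb E[\mathbf Y'\mid Q_0]=Q_0$ and $\mathbb E|\mathbf Y'-\mathbf Y|_1=\mathrm{ECE}(Q_0)$. The map $\eta(Q_1)=\mathbb E[\mathbf Y'\mid Q_1]$ lies in $\mathcal C$, and $\|\eta-\bar\eta\|_1\le\mathrm{ECE}(Q_0)$.

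For (c), take $\eta=h^*$ in (1) and apply Cauchy–Schwarz. ∎

Part (a) and the upper bound on $D$ also hold for event reports, with scalar probabilities in place of vectors. To obtain $Y'$, move $Y$ into or out of the reference's event within each reference bin. This changes $Y$ with total probability $\mathrm{ECE}(R_0)$.

### A.2 Proof of Theorem 3.1

Index the reference reports by $i$ and the primary reports by $j$. Write $E_i,E_j$ for their events, $c_j$ for the primary's probability, and $I,J$ for the random indices. Put $\xi_j=\varphi'(h^*_j)-\varphi'(c_j)$, which has the sign of $h^*_j-c_j$.

Let $\mathbb P^*$ be a ground truth witnessing $h^*\in\mathcal C$. By first-order optimality, it minimizes $\mathbb E[\xi_J\mathbf 1\{Y\in E_J\}]$ among ground truths that calibrate $R_0$. This is a linear program. Hence there are multipliers $\lambda_i$ for the calibration constraints such that $\mathbb P^*$ minimizes
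$$\mathbb E\big[\xi_J\mathbf 1\{Y\in E_J\}-\lambda_I\mathbf 1\{Y\in E_I\}\big] \tag{3}$$
among all ground truths. Equivalently, every outcome that $\mathbb P^*$ uses at a pair $(i,j)$ minimizes the integrand there.

A comparison of the integrand at two outcomes has the form $a\xi_j\le b\lambda_i$ with $a,b\in\{-1,0,1\}$. The sign function is odd and nondecreasing, so this implies $a\operatorname{sgn}\xi_j\le b\operatorname{sgn}\lambda_i$. Thus $\mathbb P^*$ still minimizes (3) when all $\xi_j$ and $\lambda_i$ are replaced by their signs.

The second term of (3) has the same expectation under all ground truths that calibrate $R_0$. Therefore, for every $\eta\in\mathcal C$,
$$\mathbb E|h^*_J-c_J|=\mathbb E[\operatorname{sgn}(\xi_J)(h^*_J-c_J)]\le\mathbb E[\operatorname{sgn}(\xi_J)(\eta_J-c_J)]\le\mathbb E|\eta_J-c_J|.$$
Lemma A.1 now gives the one-step bound, and induction gives the lineage bound.

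For sharpness, let the primary report $1/3$ and $2/3$ with probabilities $1-\mu$ and $\mu$. Let the true rates be $1/3$ and $2/3+\varepsilon_1/\mu$, and let the reference always report the base rate plus $\varepsilon_0$. Take $\varepsilon_0,\varepsilon_1\ge0$ much smaller than $\mu$. The two calibration errors are $\varepsilon_0$ and $\varepsilon_1$, and the Brier projection adds $\varepsilon_0+\varepsilon_1$ to both reports. Its ECE is at least $\varepsilon_0+2\varepsilon_1-2\mu(\varepsilon_0+\varepsilon_1)$. Set either error to zero and let $\mu\to0$. ∎

**Remark A.2.** For a report with answer $a$ and confidence $c$, the confidence-loss objective of Kong et al. is $c^2-2c\,\eta(a)+\max_y\eta(y)^2$. It is at least $(c-\eta(a))^2$, with equality if $\eta(a)\ge1/2$. They also require the reference's answer to be a mode, which follows from event calibration when its confidence is at least $1/2$. So the two algorithms agree whenever all reference confidences and all values of the Brier event projection exceed $1/2$.

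### A.3 Proof of Theorem 3.3 and of the Converse in Theorem 3.2

Since $\|h_\theta-\mathrm{id}\|_1\le\theta D$, Lemma A.1 gives the one-step bound. Summing a geometric series gives the lineage bound.

The function $\mathrm{Gain}$ is concave and vanishes at the identity, so $\mathrm{Gain}(h_\theta)\ge s\delta$. The stated gain follows from $D\ge\delta$ and $\|h^*-\mathrm{id}\|_1\le\min\{2,\sqrt{d\delta}\}$.

Finally, suppose that $Q_t$ is calibrated and $\mathrm{Gain}(h_t)\ge0$. Lemma A.1 gives
$$\mathrm{ECE}(H_t)\le\sqrt d\,\|h_t-\mathrm{id}\|_2\le\sqrt{4d\,\mathrm{ECE}(H_{t-1})}.$$
Iterating proves the converse in Theorem 3.2. ∎

## B The Lever

### B.1 Tables and Stakes

A *table* assigns a vector $z_{ij}\in\mathbb R^d_{\ge0}$ to each cell $(i,j)$. The *mass* of a vector is the sum of its coordinates. The *posterior* of a row or column is its vector sum divided by its mass. A table of total mass one defines a law by $\Pr(I=i,J=j,Y=y)=z_{ij}(y)$.

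A *relabeling* changes the cells while preserving their masses and their nonnegativity. It describes another outcome for the same law of $(I,J)$.

*Stakes* are vectors $\lambda_i,\xi_j\in[-1,1]^d$ attached to the rows and columns. A cell is *tight* if every outcome in the support of $z_{ij}$ minimizes $\xi_j(y)-\lambda_i(y)$ over $y$.

**Lemma B.1.** *Suppose that all cells are tight and the column posteriors are distinct. Let $Q_1$ be the posterior of column $J$, and let $Q_0$ be a function of $I$. Suppose that $\lambda_I=\tilde\lambda(Q_0)$ outside an event of probability $\omega$, for some function $\tilde\lambda$ with values in $[-1,1]^d$. Then every $\eta\in\mathcal C$ satisfies*
$$\langle\xi,\eta-\mathrm{id}\rangle\ge\mathbb E[\lambda_I\cdot(Q_0-\mathbf Y)]-4\omega .$$

*Proof.* Let $Y'$ witness $\eta$. Since it calibrates $Q_0$,
$$\langle\xi,\eta\rangle=\mathbb E[\xi_J\cdot\mathbf Y']\ge\mathbb E[\tilde\lambda(Q_0)\cdot Q_0]+\mathbb E\min_y\big(\xi_J-\tilde\lambda(Q_0)\big)(y).$$
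Replacing $\tilde\lambda(Q_0)$ by $\lambda_I$ changes each term on the right by at most $2\omega$. By tightness, the second term then equals $\mathbb E[(\xi_J-\lambda_I)\cdot\mathbf Y]$. Finally, $\mathbb E[\xi_J\cdot\mathbf Y]=\langle\xi,\mathrm{id}\rangle$. ∎

### B.2 Construction

Here there are three outcomes. Fix a depth $K\ge1$, a scale $m>0$ and a constant $M\ge320$.

The lever has nodes $A_k$ for $0\le k\le K$, nodes $B_k,C_k$ for $0\le k<K$, and a node $G$. A node with subscript $k$ has *level* $k$, and $G$ has level $K$. A node $v$ of level $k$ has weight $w_v=2^km$. There are six *types* of node: $A_0$, $A_K$, the other $A_k$, the $B_k$, the $C_k$, and $G$. Define
$$\xi_{A_k}=2^{-k}(1,0,0),\quad \xi_{B_k}=2^{-k}(\tfrac12,\tfrac12,0),\quad \xi_{C_k}=2^{-k}(1,\tfrac12,0),\quad \xi_G=0,$$
and put $p=(1,-\tfrac12,-\tfrac12)$.

**Lemma B.2 (Lever).** *For each node $v$, let $a_v\in\Delta_3$ have all coordinates at least $1/8$. There is a table, with rows and columns indexed by the nodes, with the following properties.*

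- *(a) Row $v$ sums to $Mw_va_v$. Column $v$ sums to $w_v(Ma_v+b_v)$, where $|b_v|_1\le8$ and $b_v$ depends only on the type of $v$.*
- *(b) Every cell is tight when row $v$ and column $v$ both have stake $\xi_v$.*
- *(c) Let $g\in\mathbb R^3$ have coordinate sum zero and $|g|_\infty\le m$, and put $F=2^Kg_1$. Some relabeling changes the sums of columns $A_0$, $A_K$ and $G$ by $-g$, $Fp$ and $g-Fp$ respectively. It preserves all row sums and all other column sums.*
- *(d) Before and after this relabeling, every coordinate of the diagonal cell $(v,v)$ is at least $Mw_v/10$.*

*Proof.* For each $k<K$, introduce six *links* of level $k$.

| Link $v\to v'$ | Direction | $2^{k+1}(\xi_{v'}-\xi_v)$ |
|---|---|---|
| $A_k\to C_k$ | $e_1-e_3$ | $(0,1,0)$ |
| $A_k\to A_{k+1}$ | $e_3-e_2$ | $(-1,0,0)$ |
| $C_k\to A_{k+1}$ | $e_1-e_2$ | $(-1,-1,0)$ |
| $C_k\to B_k$ | $e_2-e_3$ | $(-1,0,0)$ |
| $B_k\to A_{k+1}$ | $e_1-e_3$ | $(0,-1,0)$ |
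| $B_k\to G$ | $e_2-e_1$ | $(-1,-1,0)$ |

Add a link $A_0\to G$ of level $0$ and a link $A_K\to G$ of level $K$, both with direction $e_3-e_2$.

Consider a link $v\to v'$ of level $k$ with direction $e_y-e_{y'}$. In every case, $\xi_{v'}-\xi_v$ takes the same value at $y$ and $y'$, and a different value at the remaining outcome. So $y$ and $y'$ both minimize either this difference or its negative. Place the vector $2^km(e_y+e_{y'})$ in cell $(v,v')$ in the first case, and in cell $(v',v)$ in the second. This cell is tight, and the choice between the two cases does not depend on $k$.

The link cells at a node $v$ have total mass at most $8w_v$. For $G$, this follows from $\sum_{k<K}2^k+1+2^K=2^{K+1}$. Fill each diagonal cell so that its row has the required sum, and leave the remaining cells empty. Whenever row $v$ has this sum, each coordinate of its diagonal cell is at least $Mw_v/8-8w_v\ge Mw_v/10$. Diagonal cells are tight. Column $v$ differs from row $v$ only through the link cells at $v$, which scale with $w_v$ within each type. This proves (a), (b) and (d).

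A link of level $k$ can *send* $f=t(e_y-e_{y'})$ from column $v$ to column $v'$ whenever $|t|\le2^km$. If its cell is $(v,v')$, add $f$ there and subtract $f$ from $(v,v)$. If its cell is $(v',v)$, subtract $f$ there and add $f$ to $(v',v')$. Both operations preserve cell masses and row sums.

For (c), send $2^kg_1$ times the listed direction along each of the six links of level $k$. These flows balance at $B_k$ and $C_k$. They remove $2^kg_1(e_1-e_2)$ from $A_k$ and deliver $2^{k+1}g_1(e_1-e_2)$ to $A_{k+1}$. Also send $g_3(e_3-e_2)$ along $A_0\to G$, and $\tfrac F2(e_3-e_2)$ along $A_K\to G$. In total, column $A_0$ loses $g_1(e_1-e_2)+g_3(e_3-e_2)=g$, and column $A_K$ gains $Fp$. The change at $G$ follows by conservation. ∎

### B.3 Placing the Reports

Let $o=(\tfrac13,\tfrac13,\tfrac13)$. For each *parity* $\rho\in\{0,1\}$ and each type, fix a center in $\Delta_3$ with all coordinates at least $1/4$. Take these twelve centers distinct and different from $o$. Fix $\sigma\in(0,1/8]$ such that the Euclidean balls of radius $\sigma$ around the centers, $o$ and $e_1$ are at distance at least $\sigma$ from each other. Set $M=40/\sigma$.

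For a lever of parity $\rho$, choose each $a_v$ within $\sigma/2$ of the center for its type, with all pairwise distances at least $\sigma/(2K)$. This is possible because each type has at most $K$ nodes.

By Lemma B.2(a), the posterior of column $v$ is within $18/M<\sigma/2$ of $a_v$, even after mass at most $w_v$ is added to or removed from the column. So it lies in the ball for its type. Within a type, the column posterior is the same injective affine function of $a_v$. Hence the column posteriors are distinct, and they remain distinct after such changes to columns $A_0$ and $A_K$.

The lever has total mass at most $5M2^Km$. Row $v$ and column $v$ have masses in $[Mw_v/2,\,2Mw_v]$, and $|\xi_v|_2^2\le2\cdot4^{-k}$ at level $k$. For either the row masses or the column masses $\mu_v$, we therefore have
$$\sum_v\mu_v|\xi_v|_2^2\le\sum_{k\ge0}3\cdot2M2^km\cdot2\cdot4^{-k}=24Mm. \tag{4}$$

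## C Proof of the Lower Bound in Theorem 3.2

Put $\beta=\alpha/160$. In this appendix, implicit constants depend only on $\alpha$, and "small $m$" means $m\le m_*$ for a constant $m_*=m_*(\alpha)<1$. Vectors in $\mathbb R^3$ are padded with zeros, and the outcome has law $\beta e_1+(1-\beta)o$.

Before padding a stake $\xi_v$, we subtract its first coordinate from all three coordinates. Each extra outcome then has the same stake as outcome 1, so tightness is preserved. The bound $|\xi_v|_2^2\le2\cdot4^{-k}$, and hence (4), still holds. The stake of $A_k$ is now $2^{-k}\zeta$, where $\zeta=-(e_2+e_3)$.

Let $K(m)$ be the largest integer $K$ with $24Mm\le\beta4^{-K}$. Then $2^{K(m)}=\Theta(m^{-1/2})$.

### C.1 The Invariant

The *vector* of a bin is $\mathbb E[\mathbf Y\mathbf 1_{\text{bin}}]$. We identify each bin with its report.

**Definition C.1.** A calibrated predictor $Q$ has *scale $m$ and parity $\rho$* if its bins are:

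- a *sure bin* $S$ with vector $(\beta,m/2,m/2)$;
- a *spare bin* with vector $Mw_va_v$ for each node $v$ of the lever with scale $m$, depth $K(m)$ and parity $\rho$;
- *retired bins* of total mass at most $\sqrt m$, with reports in the balls of parity $1-\rho$;
- a *pool* $P$ containing the remaining mass.

A map $h=\mathrm{id}+u$ is *bad for $Q$* if
$$x:=\Pr(S)\,\zeta\cdot u(S)\ge\beta m\qquad\text{and}\qquad\|u\|_2^2\le8m^2/\beta. \tag{5}$$

Thus a bad map removes a constant fraction of the probability of the rare outcomes on $S$. We always have $x\le m$. The spare bins have total mass $\Theta(\sqrt m)$. So the pool has vector $(1-\beta)o+O(\sqrt m)$, and its report lies in the ball around $o$ for small $m$.

Call $S$ and the spare bins *active*. A bad map can merge very little mass with them.

**Lemma C.2.** *Let $m$ be small, let $h$ be bad for $Q$, and put $H=h(Q)$. The active bins have distinct images under $h$, and the other bins sharing one of these images have total mass $O(m^2)$. Moreover, $\mathrm{ECE}(H)\ge\beta m/2$, and the Brier loss of $H$ exceeds that of $Q$ by at least $\beta m^2/4$.*

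*Proof.* An active bin has mass at least $Mm$, so by (5) its report moves by $O(\sqrt m)$. This is less than $\sigma/(4K(m))$, because $K(m)=O(\log(1/m))$. Hence the active images are distinct. Any other bin must move by at least $\sigma/2$ to reach one of them. By (5) and Markov's inequality, such bins have total mass $O(m^2)$.

It follows that
$$\mathrm{ECE}(H)\ge\mathbb E\big[\zeta\cdot(H-\mathbf Y)\,\mathbf 1\{H=h(S)\}\big]\ge x-O(m^2)\ge\beta m/2 .$$
Since $Q$ is calibrated, the excess Brier loss is $\|u\|_2^2\ge x^2/(2\Pr(S))\ge\beta m^2/4$. ∎

All reports of $Q$ other than $S$ have largest coordinate at most $5/8$. So the event that $H$ has confidence above $0.9$ equals $S$ up to probability $O(m^2)$. When $d=3$, we have $\zeta\cdot u=u_1$, and the same argument bounds the ten-bin confidence ECE from below by $\beta m/2$.

### C.2 One Generation

**Lemma C.3.** *Let $Q$ have small scale $m$ and parity $\rho$, and let $h$ be bad for $Q$. On an extension of the probability space there is a calibrated predictor $Q'$ of scale $m'=\Theta(\sqrt m)$ and parity $1-\rho$, with lower Brier loss than $Q$. For reference $H=h(Q)$ and primary $Q'$, every map $h'$ with $\mathrm{Gain}(h')\ge\alpha\delta$ is bad for $Q'$.*

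*Proof.* Write $K=K(m)$ and set $m'=2^Kx$. By (5), $m'=\Theta(\sqrt m)$, and $m'\le w_{A_K}$. We construct $Q'$, bound $\delta$ from below, and then exhibit a compatible map that forces $h'$ to be bad.

**Step 1: construct the next predictor.** Form a table whose rows are the bins of $Q$.

- Split the spare rows as in Lemma B.2, and rename column $G$ as $P'$. Then move $(0,m'/2,m'/2)$ from cell $(A_K,A_K)$ to a cell $(A_K,S')$ in a new column $S'$.
- Split row $S$ into $\beta e_1$ in column $S'$ and $(0,m/2,m/2)$ in column $A_0$.
- From row $P$, cut out one new column for each spare bin of scale $m'$ and parity $1-\rho$. These columns have total mass $\Theta(\sqrt{m'})$, so they fit.
- Put the rest of row $P$, and all retired rows, in column $P'$.

Draw the column $J$ from its conditional law given $(Q,Y)$, and let $Q'$ be its posterior. By Appendix B.3, all column posteriors are distinct. Column $S'$ has vector $(\beta,m'/2,m'/2)$. The lever columns other than $P'$ have total mass $O(\sqrt m)\le\sqrt{m'}$, and they become the retired bins. Thus $Q'$ has scale $m'$ and parity $1-\rho$, with pool $P'$.

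The Brier loss of $Q$ is $\tfrac23-\mathbb E|Q-o|_2^2$, and likewise for $Q'$. We have $\mathbb E|Q-o|_2^2\le2\beta/3+O(\sqrt m)$. The sure and spare bins of $Q'$ give
$$\mathbb E|Q'-o|_2^2\ge2\beta/3-O(m')+\Omega(\sqrt{m'})=2\beta/3+\Omega(m^{1/4}).$$
So $Q'$ has lower loss for small $m$.

**Step 2: bound the optimal gain from below.** Give the lever's rows and columns their stakes $\xi_v$. Give row $S$ the stake $\zeta$, and column $S'$ the stake $2^{-K}\zeta$. All other stakes are zero.

In cell $(S,S')$ the stake difference is $(1-2^{-K})(e_2+e_3)$, which outcome 1 minimizes. In every other nonempty cell outside the lever, the difference is zero. Hence all cells are tight.

By Lemma C.2, the row stake agrees with a function of $H$ outside an event of probability $O(m^2)$. Apply Lemma B.1, using that $Q$ is calibrated. For every $\eta\in\mathcal C$,
$$\langle\xi,\eta-\mathrm{id}\rangle\ge x+\sum_v\Pr(v)\,\xi_v\cdot u(v)-O(m^2)\ge x-O(m^{3/2})\ge x/2 .$$
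The sum runs over the spare rows and is bounded by Cauchy–Schwarz, (4) and (5). Also,
$$\|\xi\|_2^2\le24Mm+2(\beta+m')4^{-K}\le5\beta4^{-K}.$$
Taking $\eta=h^*$ gives $\delta\ge(x/2)^2/\|\xi\|_2^2\ge m'^2/(20\beta)$. Therefore
$$\alpha\delta\ge8m'^2. \tag{6}$$

**Step 3: construct a compatible map.** We relabel the table so that each row sum $i$ changes by $g^i=\Pr(i)u(i)$. Row $i$ then has posterior $h(i)$, so $H$ becomes calibrated. Coordinates of $g^i$ beyond the third are nonnegative, so only the first three can violate nonnegativity of a cell.

For row $S$, put $g=(x,g^S_2,g^S_3)$. Its coordinates sum to zero. Since $g_2,g_3\ge-m/2$ and $x\ge0$, we have $|g|_\infty\le m$. Add $g$ to cell $(S,A_0)$. Add the remainder $g^S-g$ to cell $(S,S')$; it has Euclidean norm $O(m)$ and vanishes at outcomes 2 and 3. Both cells remain nonnegative.

Next apply Lemma B.2(c) to $g$, so that $F=m'$. Then move $m'p$ from cell $(A_K,A_K)$ to cell $(A_K,S')$, which becomes $m'e_1$.

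For each spare row $v$, add $g^v$ to its diagonal cell. These cells remain nonnegative by Lemma B.2(d), because $m'\le w_{A_K}$ and $|g^v|_\infty=Mw_v\cdot O(\sqrt m)$.

For the pool and each retired row $i$, add $g^i$ to cell $(i,P')$. A retired row's only cell becomes $\Pr(i)h(i)$, which is nonnegative. The pool's cell has its first three coordinates at least $1/4$ and changes by $O(m)$.

Let $\eta\in\mathcal C$ be the resulting map of column posteriors. The column sums have changed by $m'p+O(m)$ at $S'$, by $-m'p+O(m)$ at $P'$, and by $g^v$ at each other lever column $v$. The $O(m)$ terms are in Euclidean norm and use $\sum_i|g^i|_2\le\|u\|_2$. The new spare columns are unchanged.

The other lever columns contribute at most $2\|u\|_2^2=O(m^2)$ to $\|\eta-\mathrm{id}\|_2^2$. Since $|p|_2^2=3/2$ and $\Pr(P')\ge1/2$, we obtain
$$\eta-\mathrm{id}=\frac{m'p}{\Pr(S')}\mathbf 1_{S'}+r,\qquad\|r\|_2\le\sqrt3\,m'+O(m)\le2m'. \tag{7}$$

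**Step 4: every efficient map is bad.** Let $h'=\mathrm{id}+u'$ have gain at least $\alpha\delta$. By (1), (6) and (7),
$$8m'^2\le2m'\,p\cdot u'(S')+2\langle u',r\rangle-\|u'\|_2^2\le2m'\,p\cdot u'(S')+4m'^2 .$$
Hence $p\cdot u'(S')\ge2m'$. The vector $u'(S')$ sums to zero and is nonnegative beyond its third coordinate. So $u'_1(S')\le\zeta\cdot u'(S')$, and therefore $p\cdot u'(S')\le\tfrac32\,\zeta\cdot u'(S')$. This gives $\Pr(S')\,\zeta\cdot u'(S')\ge\beta m'$.

Finally, Lemma A.1(c), (7) and $\beta\le1/160$ give
$$\|u'\|_2^2\le4\|\eta-\mathrm{id}\|_2^2\le4\Big(\sqrt{3/(2\beta)}+2\Big)^2m'^2\le8m'^2/\beta .$$
Both conditions in (5) hold for $Q'$. ∎

### C.3 Iteration

Choose $\Lambda\ge1$ such that $\sqrt m/\Lambda\le m'\le\Lambda\sqrt m$ in Lemma C.3, and set
$$m_0=\frac\varepsilon2\Big(\frac{m_*}{\Lambda^2}\Big)^{2^T}.$$
Take a calibrated predictor $\bar Q$ of scale $m_0$ with no retired bins. Obtain $Q_0$ from it by replacing the report on $S$ with $e_1$. This map is bad for $\bar Q$, since $x=m_0$ and $\|u\|_2^2\le3m_0^2/(2\beta)$. Also $\mathrm{ECE}(Q_0)=2m_0\le\varepsilon$, and $Q_0$ has higher Brier loss than $\bar Q$.

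Apply Lemma C.3 repeatedly, each time taking for $h'$ the map chosen by the rule. This produces $Q_1,\dots,Q_T$ with strictly decreasing losses. By induction, their scales satisfy
$$\Lambda^{-2}m_0^{2^{-t}}\le m_t\le\Lambda^2m_0^{2^{-t}}\le m_*\qquad(t\le T),$$
so every application is valid. In particular, $m_T\ge m_*\varepsilon^{2^{-T}}/(2\Lambda^4)$. Lemma C.2 gives both lower bounds in the theorem. ∎

## D Proof of Theorem 3.4

**Step 1: construct the law.** Let $\kappa>0$ be a small absolute constant, and let $\varepsilon\le\kappa$. Put
$$n=\min\{\lfloor d/3\rfloor,\lfloor\kappa/\varepsilon\rfloor\},\qquad m=\varepsilon/n .$$
Let $K$ be the least integer with $4^K\ge1/m$. Then $2^Km\le2\sqrt m$, and $\sqrt m=O(\max\{\varepsilon,\sqrt{\varepsilon/d}\})$.

Take $n$ disjoint blocks of three outcomes. On each block, place a lever of depth $K$ and scale $m$, with reports as in Appendix B.3. Add to each lever a *trigger row*, whose only cell is $(0,m/2,m/2)$ in that lever's column $A_0$. Merge the $n$ columns $A_K$ into one column $S$, and the $n$ columns $G$ into one column $P$.

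The mass used so far is at most $10M\sqrt{n\varepsilon}+\varepsilon$, which is at most $1/100$ for small $\kappa$. Divide the rest equally between two new rows. One lies in column $S$ and is uniform on the third outcomes of the blocks. The other lies in column $P$ and is uniform on the second outcomes.

Let $Q_1$ be the column posterior. Let $Q_0$ be the row posterior, except that each trigger row reports the first outcome of its block with certainty. Distinct rows have distinct reports, and so do distinct columns. Under this first ground truth, $Q_1$ is calibrated and $\mathrm{ECE}(Q_0)=2\varepsilon$.

The second ground truth adds $mp$ to each trigger cell, within its block. Then $Q_0$ is calibrated and $\mathrm{ECE}(Q_1)=2\varepsilon$. This changes the outcome with probability $\varepsilon$, so it changes the ECE of any predictor by at most $2\varepsilon$. It therefore suffices to bound $\delta$ and to prove, under the first ground truth, that
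$$\mathrm{Gain}(h)\le10\sqrt m\ \mathrm{ECE}(h(Q_1)). \tag{8}$$

**Step 2: bound the optimal gain.** Use the original stakes of Appendix B.2 within each block, extended by zero. Each trigger row gets the stake of its node $A_0$. Column $S$ and its new row get the sum of the $n$ stakes $\xi_{A_K}$. Column $P$ and its new row get stake zero.

In a lever cell, the stake difference is unchanged on the cell's own block. Its minimum there is at most zero, since its third coordinate vanishes. Outside the block it is nonnegative. In the remaining nonempty cells the difference is zero. Hence all cells are tight.

Lemma B.1 gives $\langle\xi,\eta-\mathrm{id}\rangle\ge nm=\varepsilon$ for all $\eta\in\mathcal C$. By (4),
$$\|\xi\|_2^2\le24M\varepsilon+n4^{-K}\le(24M+1)\varepsilon .$$
Thus $\delta\ge\varepsilon/(24M+1)$. Lemma A.1(b) gives $\delta\le2\varepsilon$.

**Step 3: construct a uniformly small compatible displacement.** Add $mp$ to each trigger cell, and apply Lemma B.2(c) with $g=mp$ in every block. This calibrates $Q_0$ and gives a map $\eta\in\mathcal C$. The displacement $f=\eta-\mathrm{id}$ vanishes except on $S$ and $P$. Both have mass at least $0.49$, so every primary report $q$ satisfies
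$$|f(q)|_\infty\le5\sqrt m,\qquad|f(q)|_2\le5\sqrt{3\varepsilon}.$$

The report on $S$ gives probability at least $0.98$ to third outcomes, and the report on $P$ gives at least $0.98$ to second outcomes. Every other primary report gives at most $5/8$ to each of these two sets. So $S$ and $P$ are each at $\ell_1$ distance at least $1/2$ from every other primary report, and hence at Euclidean distance at least $1/(2\sqrt{3n})$. For small $\kappa$, all primary reports $q,q'$ therefore satisfy
$$|f(q)-f(q')|_2\le60\sqrt{n\varepsilon}\,|q-q'|_2\le\tfrac12|q-q'|_2. \tag{9}$$

**Step 4: bound the gain by the calibration error.** Fix any map $h$, which may merge bins. Put $H=h(Q_1)$ and $\bar H=\mathbb E[\mathbf Y\mid H]=\mathbb E[Q_1\mid H]$. By (1),
$$\mathrm{Gain}(h)\le2\,\mathbb E[(H-\bar H)\cdot f(Q_1)]+2\,\mathbb E[(\bar H-Q_1)\cdot f(Q_1)]-\mathbb E|H-Q_1|_2^2 .$$
The first term is at most $10\sqrt m\,\mathrm{ECE}(H)$. Let $\tilde Q$ be a conditionally independent copy of $Q_1$ given $H$. Using (9), the second term is
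$$-\mathbb E\big[(Q_1-\tilde Q)\cdot(f(Q_1)-f(\tilde Q))\big]\le\tfrac12\mathbb E|Q_1-\tilde Q|_2^2=\mathbb E|Q_1-\bar H|_2^2\le\mathbb E|Q_1-H|_2^2 .$$
So the last two terms have a nonpositive sum. This proves (8), and hence (2).

An $L$-stable rule has $\mathrm{ECE}(h(Q_1))\le2L\varepsilon$ on this law. Since $\delta=\Theta(\varepsilon)$, inequality (2) bounds its gain by $O((L+1)\Psi_d(\delta))$. ∎
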